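# Optimal Query Complexity of Kernel Ridge Regression via Deterministic Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ridge regression when the $n$ examples, the rows of a matrix $A$, can be accessed only through entries of the kernel matrix $K=AA^T$. Given labels $B$ and $\lambda>0$, the task is to find a combination $X=A^TZ$ of the examples with

$$\|AX-B\|_F^2+\lambda\|X\|_F^2\le(1+\epsilon)\mathrm{OPT}.$$

We determine, up to constant factors, how many entries must be read in the worst case over inputs of statistical dimension at most $k$. For all $2\le k\le n$ and $0<\epsilon\le1$, the answer is

$$\Theta\big(\min\{n^2,\ nk/\sqrt\epsilon\}\big)\qquad\text{and}\qquad\Theta\big(\min\{n^2,\ nk+\sqrt{nk^3/\epsilon}\}\big)$$

for deterministic algorithms and for randomized algorithms with success probability $2/3$, respectively. This answers a question of Fernández, Woodruff and Yasuda (2019). Both algorithms rest on a deterministic coreset construction whose cost is linear in $n$. For a single response, it finds a coreset of $O(k/\epsilon)$ rows, the size obtained by Kacham and Woodruff (2020) with access to the whole input, from $O(nk/\epsilon)$ entries. This number of entries is optimal for deterministic algorithms once $n$ exceeds a constant multiple of $k/\epsilon$.

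## 1 Introduction

Kernel ridge regression fits a linear model in a feature space that is available only through inner products. Solving it exactly requires the full $n\times n$ kernel matrix, and computing that matrix is often the main cost. It is therefore natural to ask how much of it has to be computed to train a nearly optimal model.

Let $A\in\mathbb R^{n\times d}$ hold the feature vectors and $B\in\mathbb R^{n\times d'}$ the labels. Write

$$\mathrm{cost}(X)=\|AX-B\|_F^2+\lambda\|X\|_F^2,\qquad \mathrm{OPT}=\min_X\mathrm{cost}(X).$$

An algorithm is given $B$, $\lambda$ and $\epsilon$, and makes adaptive *queries* to entries of $K=AA^T$. A matrix $Z\in\mathbb R^{n\times d'}$ is an *$\epsilon$-solution* if $\mathrm{cost}(A^TZ)\le(1+\epsilon)\mathrm{OPT}$. A matrix $S$ that selects and scales rows is an *$\epsilon$-coreset* if the minimizer of $\|SAX-SB\|_F^2+\lambda\|X\|_F^2$ has cost at most $(1+\epsilon)\mathrm{OPT}$. The difficulty of an instance is measured by its *statistical dimension*

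$$\mathtt{sd}_\lambda(A)=\operatorname{tr}\big(K(K+\lambda I)^{-1}\big),$$

which can be small even when $K$ has full rank.

Kacham and Woodruff (2020) showed that an $\epsilon$-coreset of $O((\mathtt{sd}_\lambda+d')/\epsilon)$ rows can be found deterministically. Their construction uses all of $A$, so in the kernel setting it reads all of $K$. The standard ways of avoiding this rely on random sampling. We show that randomness is unnecessary at constant accuracy, and we determine how much it helps at every other accuracy.

### 1.1 Previous Work

Write $k=1+\mathtt{sd}_\lambda(A)$. El Alaoui and Mahoney (2015) analyzed Nyström approximations sampled by ridge leverage scores. Musco and Musco (2017) gave a randomized algorithm that approximates $K$ to spectral error $\lambda$ with $O(nk\log k)$ queries. Calandriello et al. (2017) gave a randomized method that merges samples along a tree.

On the deterministic side, the coresets of Kacham and Woodruff (2020) use the row selection results of Batson et al. (2012) and Cohen, Nelson and Woodruff (2016). Bhattacharjee et al. (2024) approximate a positive semidefinite matrix with entries in $[-1,1]$ to spectral error $\epsilon n$ with $O(n/\epsilon^2)$ deterministic queries. That error is governed by the largest entry, so it gives no bound in terms of $\mathtt{sd}_\lambda$.

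Cesa-Bianchi et al. (2015) proved query lower bounds for kernel learning with additive error. Fernández et al. (2019) proved that, for large $n$, approximating the optimal *coefficient vector* to relative Euclidean error $\epsilon$ takes $\Omega(nk/\epsilon)$ queries. They left open the complexity of finding a solution with a guarantee on the objective value, which is the problem studied here.

Existing tools give some randomized upper bounds for this problem. Sampling $\tilde O(k/\epsilon)$ rows by ridge leverage scores, with the analysis of Avron et al. (2017), gives $\tilde O(nk+k^2/\epsilon^2)$ queries. Using the approximation of Musco and Musco in the short argument of Section 3 gives $\tilde O(nk/\sqrt\epsilon)$. At $n=k/\epsilon$, these bounds and their composition all exceed the optimum by a factor of at least $1/\sqrt\epsilon$.

### 1.2 Our Contributions

In the three upper bounds, $\lambda>0$, $0<\epsilon\le1$ and $k=1+\mathtt{sd}_\lambda(A)$. The algorithms do not need to know $k$, and no assumption is made on $A$. Running times count exact real operations and are stated for $d'=1$. We write $\omega\in(2,3]$ for any exponent such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations.

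**Theorem 1.1.** *A deterministic algorithm finds an $\epsilon$-coreset of $O((k+d')/\epsilon)$ rows with $O(n(k+d')/\epsilon)$ queries. For $d'=1$ it runs in time $O(n(k/\epsilon)^{\omega-1})$.*

A solution that may use all the examples is cheaper to find.

**Theorem 1.2.** *For any $d'$, a deterministic algorithm finds an $\epsilon$-solution with $O(nk/\sqrt\epsilon)$ queries. For $d'=1$ it runs in time $O(n(k/\sqrt\epsilon)^{\omega-1})$.*

**Theorem 1.3.** *Let $r=k+\sqrt{k^3/(n\epsilon)}$. For any $d'$, a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$ using $O(nr)$ queries. For $d'=1$ it runs in time $O(nr^2+nr\log(1/\epsilon))$.*

No entry needs to be read twice, so each query bound can be capped at $n^2$. For a single response we prove matching lower bounds.

**Theorem 1.4.** *Let $2\le k\le n$, $0<\epsilon\le1$, $\lambda>0$ and $d'=1$. Consider algorithms that must work on all inputs with $n$ rows and $\mathtt{sd}_\lambda(A)\le k$. In the worst case:*

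*(a) finding an $\epsilon$-solution with probability $2/3$ takes $\Omega(\min\{n^2,\ nk+\sqrt{nk^3/\epsilon}\})$ queries;*

*(b) finding an $\epsilon$-solution deterministically takes $\Omega(\min\{n^2,\ nk/\sqrt\epsilon\})$ queries;*

*(c) finding an $\epsilon$-coreset of at most $n/12$ rows deterministically takes $\Omega(\min\{n^2,\ nk/\epsilon\})$ queries.*

Thus, with randomness, accuracy $\epsilon=k/n$ costs no more than constant accuracy, up to a constant factor. A constant fraction of $K$ must be read exactly when $\epsilon=O((k/n)^3)$. For deterministic algorithms that threshold is $(k/n)^2$.

Our starting point is the distributed protocol of Kacham and Woodruff, in which each of $s$ servers builds a coreset with ridge parameter $\lambda/s$. We treat small groups of rows as servers, since a group needs only its own diagonal block of $K$. The key observation is that $\lambda\cdot\mathtt{sd}_\lambda(A)$ is itself the optimal cost of a ridge regression, namely that of $A$ on $A$. We use this to show that one round of the protocol halves the data and barely increases its statistical dimension, so the protocol can be iterated.

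The resulting coreset splits $K$ into a known part and a small remainder. The deterministic algorithm ignores the remainder, and the randomized algorithm corrects for it by sampling its entries. The lower bounds come from one family of instances, in which each example carries a sign that is expensive to discover.

### 1.3 Notation

We write $a_i$ for the $i$-th row of $A$, viewed as a column. The rows span at most $n$ dimensions, so taking $d$ finite loses no generality. Each row of a *selecting and scaling* matrix has one non-zero entry. Let

$$\Pi_\lambda=K(K+\lambda I)^{-1}=A(A^TA+\lambda I)^{-1}A^T.$$

For positive semidefinite $P$, let $\|U\|_P^2=\operatorname{tr}(U^TPU)$. Queries, comparisons, square roots and random draws have unit cost.

### 1.4 Preliminaries

#### 1.4.1 Excess Cost

**Lemma 1.5.** *Let $H=A^TA+\lambda I$ and let $X^*$ be the optimal solution. Then $\mathrm{OPT}=\lambda\operatorname{tr}(B^T(K+\lambda I)^{-1}B)$ and $\mathrm{cost}(X)-\mathrm{OPT}=\|X-X^*\|_H^2$. If $X=A^TZ$, this difference equals $\|(K+\lambda I)Z-B\|_{\Pi_\lambda}^2$.*

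*Proof.* Completing the square gives $X^*=H^{-1}A^TB=A^T(K+\lambda I)^{-1}B$ and the first two claims. The last follows from $AHA^T=K(K+\lambda I)$. □

#### 1.4.2 Statistical Dimension

For a $d\times d$ matrix $Y$, define $F_{A,\lambda}(Y)=\|AY-A\|_F^2+\lambda\|Y\|_F^2$.

**Lemma 1.6.** *With $H=A^TA+\lambda I$ and $M=I-\lambda H^{-1}$,*

$$F_{A,\lambda}(Y)=\lambda\,\mathtt{sd}_\lambda(A)+\|Y-M\|_H^2.\tag{1.1}$$

*Consequently:*

1. *if the rows of $A$ are partitioned into $A_1,\dots,A_s$, then $\sum_i\mathtt{sd}_{\lambda/s}(A_i)\le s\cdot\mathtt{sd}_\lambda(A)$;*
2. *appending $d'$ columns to $A$ increases $\mathtt{sd}_\lambda$ by at most $d'$;*
3. *$\mathtt{sd}_{\theta\lambda}(A)\le\mathtt{sd}_\lambda(A)/\theta$ for $0<\theta\le1$.*

*Proof.* Equation (1.1) is Lemma 1.5 with $B=A$. For item 1, we have $\sum_iF_{A_i,\lambda/s}=F_{A,\lambda}$, and a sum of minima is at most the minimum of the sum. For item 2, evaluate the enlarged problem at $\mathrm{diag}(M,I_{d'})$. Item 3 follows from $F_{A,\theta\lambda}\le F_{A,\lambda}$. □

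## 2 Upper Bounds for Coresets

### 2.1 Sparsifying One Group

We need a sparsifier that also preserves the trace. The following one applies the method of conditional expectations to the online barrier process of Cohen, Musco and Pachocki (2016), with an extra term for the trace. A deterministic version of that process also appears in Braverman et al. (2020).

**Lemma 2.1.** *Suppose $M=\sum_{i=1}^mv_iv_i^T\preceq I$. Let $\kappa=\operatorname{tr}M$ and $0<\eta\le1$. From the Gram matrix of the $v_i$ one can deterministically compute, in time $O(m^\omega)$, weights $w_i\ge0$ with at most $24\kappa/\eta^2$ non-zeros, such that $E=\sum_i(w_i-1)v_iv_i^T$ satisfies*

$$\|E\|_2\le\eta,\qquad|\operatorname{tr}E|\le\eta(\kappa+1).$$

*Proof.* Let $\delta=\eta/2$. We fix the weights in order, keeping both matrices

$$P_t^\pm=\delta I+\sum_{i\le t}\big(\delta\pm(w_i-1)\big)v_iv_i^T$$

positive definite and never increasing the potential

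$$\begin{aligned}\Psi_t={}&|\{i\le t:w_i>0\}|+\frac1{\delta^4}\Big(\sum_{i\le t}(w_i-1)\|v_i\|^2\Big)^2\\&+\sum_{j>t}\Big(\frac2\delta\,v_j^T\big[(P_t^+)^{-1}+(P_t^-)^{-1}\big]v_j+\frac2{\delta^2}\|v_j\|^2\Big).\end{aligned}$$

Consider step $t$. If $v_t=0$, set $w_t=0$. Otherwise let

$$\rho^\pm=v_t^T(P_{t-1}^\pm)^{-1}v_t,\qquad \pi=\frac2\delta(\rho^++\rho^-)+\frac{\|v_t\|^2}{\delta^2},\qquad p=\min\{1,\pi\}.$$

For the analysis, let $w_t$ be $1/p$ with probability $p$ and $0$ otherwise. Fix one of the two signs and omit it from the notation. With $\xi=\delta\pm(w_t-1)$, the Sherman–Morrison formula reads

$$P_t^{-1}=P_{t-1}^{-1}-\frac{\xi}{1+\xi\rho}\,P_{t-1}^{-1}v_tv_t^TP_{t-1}^{-1}.\tag{2.1}$$

If $p=1$, then $\xi=\delta>0$. If $p<1$, then $\xi\rho\ge-\rho/p\ge-1/2$, so $P_t\succ0$ for both outcomes. In that case $\mathbb E\xi=\delta$ and $\mathbb E\xi^2=\delta^2+1/p-1\le1/p$, which gives

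$$\mathbb E\frac{\xi}{1+\xi\rho}\ge\mathbb E[\xi-2\xi^2\rho]\ge\delta-\frac{2\rho}p\ge0.$$

In either case $\mathbb EP_t^{-1}\preceq P_{t-1}^{-1}$, so the summands with $j>t$ do not increase in expectation.

The first term of $\Psi$ increases in expectation by $p\le\pi$. The second increases in expectation by $\delta^{-4}\|v_t\|^4(1/p-1)\le\|v_t\|^2/\delta^2$. The summand with $j=t$ disappears, and it equals $\pi+\|v_t\|^2/\delta^2$. Hence $\mathbb E\Psi_t\le\Psi_{t-1}$. We choose the possible outcome with the smaller potential.

At the end, $\Psi_m\le\Psi_0=6\kappa/\delta^2$. This bounds the number of non-zero weights and gives $|\operatorname{tr}E|\le\delta\sqrt{6\kappa}\le\eta(\kappa+1)$. Since $P_m^\pm=\delta(I+M)\pm E\succ0$, we also have $\|E\|_2\le\eta$.

To implement the procedure, consider the two $m\times m$ matrices with entries $v_i^T(P_t^\pm)^{-1}v_j$. They start as $1/\delta$ times the Gram matrix. By (2.1), step $t$ needs only their $t$-th columns, and it subtracts from each matrix a multiple of the outer product of that column with itself. We delay these updates as in recursive Gaussian elimination. To process $q$ consecutive columns, process the first half, apply its updates to the second half by one matrix product, and process the second half. The cost satisfies $T(q)=2T(q/2)+O(mq^{\omega-1})$ with $T(1)=O(m)$, so $T(m)=O(m^\omega)$. □

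### 2.2 One Round of Merging

A *round with accuracy $\eta$* partitions the rows into groups $A_1,\dots,A_s$ and sets $\mu=\lambda/s$. In group $i$, it applies Lemma 2.1 to the vectors $(A_i^TA_i+\mu I)^{-1/2}a_j$. It then multiplies each row $a_j$ by $\sqrt{w_j}$ and discards the rows of weight zero. The Gram matrix needed is $K_i(K_i+\mu I)^{-1}$, where $K_i=A_iA_i^T$. A group of $m$ rows therefore costs $m^2$ queries and $O(m^\omega)$ time.

Spectral approximation alone would not let us repeat this step. An additive error $\eta\lambda I$, spread over many directions, could greatly increase the statistical dimension. Item 3 below rules this out. Its proof is related to the projection-cost arguments of Cohen et al. (2015).

**Lemma 2.2.** *For $0<\eta\le1$, the output $A'$ of a round satisfies:*

1. *$A'$ has at most $24s\cdot\mathtt{sd}_\lambda(A)/\eta^2$ rows;*
2. *$(1-\eta)(A^TA+\lambda I)\preceq A'^TA'+\lambda I\preceq(1+\eta)(A^TA+\lambda I)$;*
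3. *$1+\mathtt{sd}_\lambda(A')\le(1+5\sqrt\eta)(1+\mathtt{sd}_\lambda(A))$.*

*Proof.* Fix a group $A_i$ with output $A_i'$, and let $H=A_i^TA_i+\mu I$. In the notation of Lemma 2.1,

$$M=I-\mu H^{-1},\qquad\kappa=\mathtt{sd}_\mu(A_i),\qquad A_i'^TA_i'-A_i^TA_i=H^{1/2}EH^{1/2}.$$

Item 1 follows from Lemma 1.6(1). Item 2 follows because $\|E\|_2\le\eta$ and the matrices $H$ of the groups add up to $A^TA+\lambda I$.

For item 3, both $M$ and $M+E$ are positive semidefinite, so

$$\|E\|_F^2=\operatorname{tr}\big(E(M+E)\big)-\operatorname{tr}(EM)\le\eta(2\kappa+\operatorname{tr}E)\le\eta(3\kappa+1).$$

Take any $Y$ and put $\Delta=H^{1/2}(M-Y)$. Then $H^{1/2}(I-Y)=\mu H^{-1/2}+\Delta$, and $F_{A_i,\mu}(Y)=\mu\kappa+\|\Delta\|_F^2$ by (1.1). Therefore

$$\begin{aligned}F_{A_i',\mu}(Y)-F_{A_i,\mu}(Y)&=\mu\operatorname{tr}\big(E(I-M)\big)+2\mu\operatorname{tr}(H^{-1/2}E\Delta)+\operatorname{tr}(\Delta^TE\Delta)\\&\le\eta\mu(2\kappa+1)+2\sqrt{\eta\mu(3\kappa+1)}\,\|\Delta\|_F+\eta\|\Delta\|_F^2\\&\le\sqrt\eta\,\big(\mu(5\kappa+2)+2\|\Delta\|_F^2\big)\\&\le5\sqrt\eta\,\big(F_{A_i,\mu}(Y)+\mu\big).\end{aligned}$$

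Summing over the groups gives $F_{A',\lambda}(Y)+\lambda\le(1+5\sqrt\eta)(F_{A,\lambda}(Y)+\lambda)$. Minimize over $Y$ and divide by $\lambda$. □

### 2.3 Repeated Merging

Later rounds have fewer rows and can afford higher accuracy. Varying the accuracy between levels, as in Chazelle and Matoušek (1996), avoids logarithmic losses.

**Theorem 2.3.** *Let $k=1+\mathtt{sd}_\lambda(A)$ and $0<\eta\le1$. With $O(nk/\eta^2)$ queries and $O(n(k/\eta^2)^{\omega-1})$ time, and without knowing $k$, one can deterministically find a selecting and scaling matrix $S$ with $O(k/\eta^2)$ rows such that*

$$(1-\eta)(A^TA+\lambda I)\preceq A^TS^TSA+\lambda I\preceq(1+\eta)(A^TA+\lambda I).$$

*Proof.* Given a guess $g\ge1$, set

$$\eta_t=\frac{\eta}{30}\,2^{-t/8},\qquad m_t=\lceil96g/\eta_t^2\rceil\qquad(t=0,1,\dots).$$

Let $n_t$ be the number of rows before step $t$, so $n_0=n$.

- If $n_t\le m_t$, perform a last round with one group and accuracy $\eta_0$, and return the result.
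- Otherwise, perform a round of accuracy $\eta_t$ with $\lceil n_t/m_t\rceil$ groups of at most $m_t$ rows. If more than $n_t/2$ rows remain, abandon the guess.

We try $g=1,2,4,\dots$, restarting from $A$ each time.

The accuracies used in one attempt sum to at most $\eta/2$. Lemma 2.2(2) thus gives the spectral guarantee for any returned matrix. The square roots of the accuracies sum to $O(1)$. By Lemma 2.2(3), every intermediate matrix has statistical dimension at most $c_0k$, for an absolute constant $c_0$. The last round therefore leaves $O(k/\eta^2)$ rows.

Any other round leaves at most

$$24\cdot\frac{2n_t}{m_t}\cdot\frac{c_0k}{\eta_t^2}\le\frac{c_0k}{2g}\,n_t$$

rows, so a guess $g\ge c_0k$ is never abandoned. Every step that is started has $n_t\le n2^{-t}$, and it costs at most $n_tm_t$ queries and $O(n_tm_t^{\omega-1})$ time. Since $m_t=O(2^{t/4}g/\eta^2)$ and $\omega\le3$, the sums over $t$ and over $g$ are geometric. This gives the stated costs. □

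### 2.4 Adding the Labels

*Proof of Theorem 1.1.* We may assume $B\ne0$. Query the diagonal and set $\gamma^2=d'(\operatorname{tr}K+\lambda)/\|B\|_F^2$. Lemma 1.5 gives $d'\lambda/\gamma^2\le\mathrm{OPT}$.

Apply Theorem 2.3 to $\bar A=[A,\gamma B]$ with $\eta=\sqrt{\epsilon/8}$. An entry of $\bar A\bar A^T$ costs one query, and $1+\mathtt{sd}_\lambda(\bar A)\le k+d'$ by Lemma 1.6(2). This gives the size and cost bounds.

Accuracy of order $\sqrt\epsilon$ suffices for the same reason as in Kacham and Woodruff (2020). Let $H=\bar A^T\bar A+\lambda I$ and $H'=\bar A^TS^TS\bar A+\lambda I$. Fix a response $j$. At the vector $(x,-e_j/\gamma)$, these quadratic forms equal the full and the coreset cost of $x$ for that response, each plus $\lambda/\gamma^2$.

Let $x^*$ and $x'$ be the two minimizers, and put $u=(x^*,-e_j/\gamma)$ and $v=(x'-x^*,0)$. Optimality gives $v^THu=0$ and $v^TH'(u+v)=0$. Hence

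$$(1-\eta)\|v\|_H^2\le v^TH'v=v^T(H-H')u\le\eta\|v\|_H\|u\|_H.$$

The excess cost for this response is therefore $\|v\|_H^2\le4\eta^2\|u\|_H^2$. Summing over responses bounds the total excess by $4\eta^2(\mathrm{OPT}+d'\lambda/\gamma^2)\le\epsilon\,\mathrm{OPT}$. □

## 3 Deterministic Upper Bound for Kernel Ridge Regression

From now on we take $\lambda=1$, which is achieved by dividing $A$ by $\sqrt\lambda$, and we write $\Pi=\Pi_1$. The passage from a spectral coreset to a Nyström approximation is standard (El Alaoui and Mahoney, 2015; Musco and Musco, 2017).

**Lemma 3.1.** *For $0<\mu\le1$, one can deterministically compute, in factored form, a matrix $\hat K\succeq0$ of rank $O(k/\mu)$ such that*

$$\tfrac23\mu\,\Pi_\mu\preceq K-\hat K\preceq2\mu\,\Pi_\mu.$$

*This takes $O(nk/\mu)$ queries and $O(n(k/\mu)^{\omega-1})$ time. Afterwards, an entry of $\hat K$ takes time $O(k/\mu)$, and applying $(\hat K+I)^{-1}$ to a vector takes time $O(nk/\mu)$.*

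*Proof.* Apply Theorem 2.3 with ridge parameter $\mu$ and $\eta=1/2$. By Lemma 1.6(3), $S$ has $O(k/\mu)$ rows. Query $SK$ and set $\hat K=KS^T(SKS^T+\mu I)^{-1}SK$. The Woodbury identity gives

$$K-\hat K=\mu A(A^TS^TSA+\mu I)^{-1}A^T,$$

and the two bounds follow by inverting the guarantee of Theorem 2.3. The same identity gives

$$(\hat K+I)^{-1}=I-KS^T(SKS^T+\mu I+SK^2S^T)^{-1}SK,$$

which yields the running times. □

For $0<\theta\le1$, apply the lemma with $\mu=\theta/2$ and write $R=K-\hat K$. Since $\theta x/(x+\theta/2)\le\min\{\theta,\ 2x/(x+1)\}$ for $x\ge0$,

$$0\preceq R\preceq\theta I,\qquad R\preceq2\Pi.\tag{3.1}$$

Let $U_0=(\hat K+I)^{-1}B$. As $K+I\preceq(1+\theta)(\hat K+I)$, Lemma 1.5 gives

$$\|U_0\|_F^2\le\operatorname{tr}\big(B^T(\hat K+I)^{-1}B\big)\le(1+\theta)\mathrm{OPT}.\tag{3.2}$$

*Proof of Theorem 1.2.* Take $\theta=\sqrt{\epsilon/2}$ and return $Z=U_0$. Then $(K+I)Z-B=RU_0$. By Lemma 1.5, (3.1) and (3.2), the excess cost is

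$$\|RU_0\|_\Pi^2\le\theta^2(1+\theta)\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.\qquad\square$$

## 4 Randomized Upper Bound for Kernel Ridge Regression

For $\theta<1$, the exact solution is $\sum_{t\ge0}\big(-(\hat K+I)^{-1}R\big)^tU_0$. We estimate its terms by sampling, in the spirit of the Ulam–von Neumann method (Forsythe and Leibler, 1950). The gain comes from Lemma 1.5: errors matter only in the seminorm $\|\cdot\|_\Pi$, and $\Pi$ has trace less than $k$.

First apply Lemma 3.1 with $\mu=1$, and let $\tau_i$ be $1/n$ plus $3/2$ times the $i$-th diagonal entry of the remainder. This takes $O(nk)$ queries, and

$$\tau_i\ge\Pi_{ii},\qquad\tau_i>0,\qquad k\le T:=\sum_i\tau_i\le3k.$$

Next construct $\hat K$ and $R$ as in (3.1), with

$$\theta=\tfrac1{100}\min\{1,\sqrt{n\epsilon/T}\}.$$

For a matrix $U$ with rows $U_1,\dots,U_n$, define

$$|U|=T^{-1/2}\sum_j\sqrt{\tau_j}\,\|U_j\|_2,\qquad V(U)=\|RU\|_F^2+2\theta|U|^2.$$

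The function $|\cdot|$ is a norm, and $|U|\le\|U\|_F$ by Cauchy–Schwarz.

**Lemma 4.1.** *Given $U$ and an integer $q\ge T$, one can use $q\lceil T\rceil$ queries to draw a matrix $G$ with*

$$\mathbb EG=RU,\qquad\mathbb E\|G-RU\|_\Pi^2\le\frac TqV(U),\qquad\mathbb E\,V\big((\hat K+I)^{-1}G\big)\le\frac14V(U).$$

*Proof.* Assume $U\ne0$, since otherwise we take $G=0$. Draw $\lceil T\rceil$ independent indices $j$ with probabilities $p_j$ proportional to $\sqrt{\tau_j}\|U_j\|_2$. Let $\tilde U$ be the average of the matrices $e_jU_j/p_j$. By (3.1), $\|Re_j\|^2\le\theta R_{jj}\le2\theta\tau_j$. Also $\sum_{j:p_j>0}\tau_j\|U_j\|^2/p_j=T|U|^2$. Hence

$$\mathbb E\|R\tilde U\|_F^2\le\|RU\|_F^2+\frac1{\lceil T\rceil}\sum_{j:p_j>0}\frac{\|Re_j\|^2\|U_j\|^2}{p_j}\le V(U).$$

Independently draw $i$ with probability $\tau_i/T$, and set $\Xi=(T/\tau_i)\,e_ie_i^TR\tilde U$. This needs $\lceil T\rceil$ entries of $R$, each costing one query. Averaging over $i$ and using $\Pi_{ii}\le\tau_i$ gives

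$$\mathbb E\,\Xi=RU,\qquad\mathbb E\|\Xi\|_\Pi^2\le T\,V(U),\qquad\mathbb E|\Xi|^2\le V(U).$$

Let $G$ be the average of $q$ independent copies of $\Xi$. The first two claims follow. They imply $\mathbb E\|G\|_\Pi^2\le2V(U)$, and convexity gives $\mathbb E|G|^2\le V(U)$.

For the third claim, let $\hat\Pi=I-(\hat K+I)^{-1}$ and $W=(\hat K+I)^{-1}G=G-\hat\Pi G$. Since $\hat K\preceq K$, we have $\hat\Pi^2\preceq\hat\Pi\preceq\Pi$, and so $\|\hat\Pi G\|_F\le\|G\|_\Pi$. By (3.1), $R^2\preceq2\theta\Pi$. Therefore

$$\begin{aligned}\|RW\|_F^2&\le2\|RG\|_F^2+2\theta^2\|\hat\Pi G\|_F^2\le6\theta\|G\|_\Pi^2,\\|W|^2&\le2|G|^2+2\|G\|_\Pi^2.\end{aligned}$$

Thus $V(W)\le10\theta\|G\|_\Pi^2+4\theta|G|^2$, whose expectation is at most $24\theta V(U)\le V(U)/4$. □

*Proof of Theorem 1.3.* Let $L=\lceil\log_4(1/\epsilon)\rceil$ and $U^{(0)}=(\hat K+I)^{-1}B$. For $t=0,\dots,L-1$, draw $G_t$ from Lemma 4.1 applied to $U^{(t)}$ with

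$$q_t=\big\lceil T\max\{1,\ 72\cdot2^{-t}\theta/\epsilon\}\big\rceil,$$

and set $U^{(t+1)}=-(\hat K+I)^{-1}G_t$. Return $Z=\sum_{t=0}^LU^{(t)}$. By construction,

$$(K+I)Z-B=\sum_{t<L}\big(RU^{(t)}-G_t\big)+RU^{(L)}.$$

The summands are martingale differences, so their cross terms vanish in expectation. By (3.2), $V(U^{(0)})\le(\theta^2+2\theta)(1+\theta)\mathrm{OPT}\le3\theta\,\mathrm{OPT}$. Lemma 4.1 then gives $\mathbb EV(U^{(t)})\le3\theta\,4^{-t}\mathrm{OPT}$. By Lemma 1.5, the expected excess cost is at most

$$6\theta\,\mathrm{OPT}\Big(\sum_{t<L}4^{-t}\frac T{q_t}+4^{-L}\Big)\le6\theta\,\mathrm{OPT}\Big(\frac{\epsilon}{36\theta}+\epsilon\Big)\le\frac\epsilon3\,\mathrm{OPT}.$$

Markov's inequality gives success probability at least $2/3$.

The number of queries is

$$O(nk/\theta)+\lceil T\rceil\sum_tq_t=O\big(nk/\theta+k^2\theta/\epsilon+k^2L\big).$$

By the choice of $\theta$, the first two terms are $O(nk+\sqrt{nk^3/\epsilon})=O(nr)$. So is the third, because $L=O(1/\sqrt\epsilon)$ and $k\le n+1$.

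For the running time, note that $k/\theta=O(r)$. Each sampled entry of $R$ takes $O(r)$ operations. Each iteration takes another $O(nr)$ operations to build its sampling table and apply $(\hat K+I)^{-1}$. □

## 5 Lower Bounds for Kernel Ridge Regression

In this section we prove Theorem 1.4. Here $k$ is the promised bound on the statistical dimension, and again $\lambda=1$ by scaling. Put $N=\lfloor n/2\rfloor$ and $\ell=\lfloor k/2\rfloor$, and let $J$ be an integer with $\ell\le J\le N$.

### 5.1 The Hard Instances

As in Fernández et al. (2019), we assign the examples to random coordinate directions. We also give them hidden signs.

Let $e_1,\dots,e_J$ be orthonormal. An instance has $J$ *anchors* $\beta e_1,\dots,\beta e_J$ and $N$ *probes*

$$c_i+\alpha\sigma_ie_{h(i)},\qquad i\in[N].$$

Any remaining rows and their labels are zero. The scalars $\alpha,\beta$, the labels, and the vectors $c_i\perp e_1,\dots,e_J$ are known to the algorithm. The *colors* $h(i)\in[J]$ and *signs* $\sigma_i\in\{\pm1\}$ are unknown. Anchor $j$ has color $j$, and $m_j$ denotes the number of probes of color $j$.

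A query is a *hit* if it involves two distinct rows of the same color. The answer to a query that is not a hit is determined by the known data. In a given run, a probe is *hidden* if it takes part in no hit. It is *good* if it is hidden and $m_{h(i)}\le100N/J$.

**Lemma 5.1.** *Consider a deterministic algorithm making $Q\le NJ/20000$ queries.*

1. *For any fixed $\sigma$ and uniformly random $h$, the expected number of probes that are not hidden is at most $N/50$. With probability at least $0.92$, at least $N/2$ probes are good.*
2. *The run is unchanged if the signs of any hidden probes are changed. It is also unchanged if, in one hidden probe, $e_{h(i)}$ is replaced by a new unit vector orthogonal to everything else.*

*Proof.* Fix all colors except $h(i)$. Until the first hit involving $i$, the run does not depend on $h(i)$. Each query involving $i$ tests at most one color. So the probability of a hit among the first $\lfloor J/100\rfloor$ such queries is at most $1/100$. In any run, at most $200Q/J\le N/100$ probes take part in more than $J/100$ queries. This proves the bound $N/50$.

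Since $\mathbb E\,m_{h(i)}\le1+N/J\le2N/J$, we have $\Pr[m_{h(i)}>100N/J]\le1/50$. The expected number of probes that are not good is thus at most $N/25$, and Markov's inequality completes item 1.

Item 2 follows by induction on the queries, since the changes do not alter any answer received. □

### 5.2 Constant Accuracy

**Lemma 5.2.** *Each of the three tasks in Theorem 1.4 takes $\Omega(nk)$ queries, even for $\epsilon=1$.*

*Proof.* Take $J=\ell$, $c_i=0$, $\sigma_i=1$ and $\alpha=\beta=\sqrt{20(J+1)}$. Give all anchors and probes the label $1$. Call this the base instance. Its *$i$-th variant* replaces probe $i$ by $\alpha e_0$, where $e_0$ is a new orthogonal direction.

All these instances have rank at most $J+1\le k$. The vector $\alpha^{-1}\sum_{j=0}^Je_j$ shows that $\mathrm{OPT}\le1/20$. A solution of cost at most $2\,\mathrm{OPT}$ therefore predicts a value in $(2/3,4/3)$ at every anchor and probe.

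No coefficient vector $z$ does this for both the base instance and its $i$-th variant. Indeed, the base prediction at anchor $h(i)$ is the sum of the variant's predictions at that anchor and at probe $i$.

Suppose a randomized algorithm makes at most $NJ/20000$ queries. Choose $h$ and $i$ uniformly, and run it on both instances with the same coins. By Lemma 5.1, the outputs agree with probability at least $0.98$. Both are correct with probability at least $1/3$, a contradiction.

For deterministic coresets, choose $h$ with at least $N/2$ hidden probes. Since $n/12\le N/4$, some hidden probe $i$ is not selected. The algorithm returns the same coreset on the $i$-th variant. Its solution predicts $0$ at probe $i$, again a contradiction. □

Each remaining argument has the following form: if an algorithm makes at most $cNJ$ queries, for a small absolute constant $c$, then $J\ge J^*$. Such a statement gives a lower bound of

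$$\Omega\big(n\min\{n,J^*\}\big).\tag{5.1}$$

To see this, take $J=\min\{N,\lceil J^*\rceil-1\}$ when $J^*>\ell$, and use Lemma 5.2 otherwise.

### 5.3 Approximate Solutions

Let $\delta=1/240$. Partition the probes into $\ell$ known groups of sizes $n_g\le2N/\ell$. Take new orthonormal directions $f_1,\dots,f_\ell$, and set

$$\alpha^2=\delta\ell/N,\qquad\beta^2=\ell/J,\qquad c_i=\alpha f_g\ \text{ for $i$ in group $g$}.$$

Anchors have label $1$ and probes have label $0$. Then $\mathtt{sd}_1(A)\le\operatorname{tr}K=(1+2\delta)\ell\le k$, and the zero solution shows that $\mathrm{OPT}\le J$.

Write $x=(u,v)$ for the coordinates along the $f_g$ and the $e_j$. The optimum satisfies

$$\begin{bmatrix}I+\alpha^2\mathrm{diag}(n_g)&\alpha^2\Gamma\\\alpha^2\Gamma^T&\mathrm{diag}(D_j)\end{bmatrix}\begin{bmatrix}u^*\\v^*\end{bmatrix}=\begin{bmatrix}0\\\beta\mathbf 1\end{bmatrix},$$

where $D_j=1+\beta^2+\alpha^2m_j$, and $\Gamma_{gj}$ is the sum of the signs of the probes in group $g$ with color $j$. Eliminating $v^*$ gives

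$$u^*=-\alpha^2\beta\,\Sigma^{-1}y,\qquad y_g=\sum_{i\text{ in group }g}\frac{\sigma_i}{D_{h(i)}},$$

where $\Sigma$ is the Schur complement. The full matrix is $A^TA+I\succeq I$, and its upper left block is at most $(1+2\delta)I$. Hence $I\preceq\Sigma\preceq(1+2\delta)I$. Also $D_j\ge1$ for every $j$, and $D_{h(i)}\le2+100\delta\le3$ for every good probe $i$.

An output $z$ determines the first block of $A^Tz$ without reference to the unknown data, since $u_g=\alpha\sum_{i\text{ in group }g}z_i$. If $z$ is an $\epsilon$-solution, Lemma 1.5 gives $\|u-u^*\|\le\sqrt{\epsilon J}$. More generally, if $\|u-u^*\|\le3\sqrt{\epsilon J}$, then the estimate $\hat y=-u/(\alpha^2\beta)$ satisfies

$$\|\hat y-y\|\le\frac{3\sqrt\epsilon\,JN}{\delta\,\ell^{3/2}}+2\delta\|y\|.\tag{5.2}$$

So solving the regression problem requires estimating $\ell$ sums of hidden signs.

*Proof of Theorem 1.4(b).* Suppose the algorithm makes at most $NJ/20000$ queries. Set all signs to $+1$, and choose $h$ so that at least $N/2$ probes are good. Flipping the good signs gives a second instance, with vector $y'$ and the same estimate $\hat y$. We have

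$$\|y-y'\|\ge\frac1{\sqrt\ell}\sum_g(y_g-y_g')\ge\frac N{3\sqrt\ell},\qquad\|y\|,\|y'\|\le\frac{2N}{\sqrt\ell}.$$

Applying (5.2) to both instances gives $1/3\le6\sqrt\epsilon J/(\delta\ell)+8\delta$. Thus $J=\Omega(k/\sqrt\epsilon)$, and (5.1) finishes the proof. □

*Proof of Theorem 1.4(a).* Run the algorithm a constant number of times. Among the resulting vectors $u$, choose one that is within $2\sqrt{\epsilon J}$ of a majority of them, if there is one. With probability at least $0.99$, a majority are within $\sqrt{\epsilon J}$ of $u^*$. In that case a vector is chosen, and it is within $3\sqrt{\epsilon J}$ of $u^*$.

Let $h$ and $\sigma$ be uniformly random. Fix the coins so that (5.2) holds with probability at least $0.99$ over $h$ and $\sigma$. Suppose the resulting deterministic procedure makes at most $NJ/20000$ queries.

By Lemma 5.1(2), for each $h$ the cube of sign vectors splits into subcubes on which the run is constant and whose free coordinates are the good probes. On such a subcube,

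$$y-\hat y=x_0+\sum_{i\text{ good}}\sigma_ix_i$$

for fixed vectors, with $\|x_i\|\ge1/3$ for each good $i$. Let $W=\|y-\hat y\|^2$. Giving $x_0$ its own random sign does not change the distribution of $W$. So, on the subcube and with sums that include the index $0$,

$$\mathbb EW=\sum_i\|x_i\|^2,\qquad\mathbb EW^2=(\mathbb EW)^2+2\sum_{i\ne j}\langle x_i,x_j\rangle^2\le3(\mathbb EW)^2.$$

If at least $N/2$ probes are good, then $\mathbb EW\ge N/18$. The Paley–Zygmund inequality then gives $W\ge N/36$ with conditional probability at least $1/12$.

Overall, $\|y-\hat y\|\ge\sqrt N/6$ with probability at least $0.92/12>0.07$. Since $\mathbb E\|y\|^2\le N$, we have $\|y\|\le10\sqrt N$ with probability at least $0.99$. Some instance therefore satisfies both inequalities together with (5.2). For that instance,

$$\frac{\sqrt N}6\le\frac{3\sqrt\epsilon\,JN}{\delta\,\ell^{3/2}}+\frac{\sqrt N}{12}.$$

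Thus $J=\Omega\big(\sqrt{k^3/(n\epsilon)}\big)$. The claim follows from (5.1) and Lemma 5.2. □

### 5.4 Coresets

*Proof of Theorem 1.4(c).* Take $c_i=0$, $\beta=0$ and $\alpha^2=\ell/N$. Probes have label $1$ and all other rows have label $0$. Then $\mathtt{sd}_1(A)\le\operatorname{tr}K=\ell$ and $\mathrm{OPT}\le N$. The optimum has coordinates

$$x_j^*=\frac{\alpha}{1+\alpha^2m_j}\sum_{i:h(i)=j}\sigma_i.$$

Suppose the algorithm makes at most $NJ/20000$ queries. Set all signs to $+1$, and choose $h$ with at least $N/2$ good probes. At least $N/4$ of them lie outside the coreset. Flip their signs. This changes neither the run nor the selected rows, so the coreset has the same solution in both instances.

By Lemma 1.5, that solution is within $\sqrt{\epsilon N}$ of both optima $x^*$ and $x^{**}$. A good probe has $1+\alpha^2m_{h(i)}\le101$, so

$$2\sqrt{\epsilon N}\ge\|x^*-x^{**}\|\ge\frac1{\sqrt J}\sum_j(x_j^*-x_j^{**})\ge\frac1{\sqrt J}\cdot\frac N4\cdot\frac{2\alpha}{101}=\frac1{202}\sqrt{\frac{\ell N}J}.$$

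Hence $J=\Omega(k/\epsilon)$, and (5.1) finishes the proof. □

When $n$ is at least a sufficiently large constant times $k/\epsilon$, the single-response coreset of Theorem 1.1 has at most $n/12$ rows. Its query bound is therefore optimal in that range.
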